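# When can the data decide to smooth the bootstrap?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Silverman & Young (1987) gave conditions on the unknown distribution under which smoothing improves a bootstrap estimate, and asked how the decision could be made from the data. We determine when a data-based rule can gain without losing elsewhere. The setting is mean square error to order $n^{-2}$, for smooth functions of means of compactly supported distributions. The criterion is the convergence of either of two integrals along a least favourable curve. One estimator gains wherever the criterion holds and loses nowhere. Apart from null sets, no estimator with locally bounded losses can improve on it, or gain where the criterion fails without losing somewhere else.

Three consequences follow. The bootstrap standard error of a mean can be improved by data-based smoothing at every bounded density with finite moments. For the bootstrap mean square error of a mean there is a Stein effect: the same is true in three or more dimensions, but not in one or two. For the large-sample standard error of the transformed correlation coefficient, the criterion fails at truncated normal distributions, although the known-distribution criterion favours smoothing there.

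*Some key words:* Bootstrap; Hardy inequality; Least favourable family; Second-order admissibility; Smoothed bootstrap; Stein effect.

## 1. INTRODUCTION

### 1.1 The problem

Let $X_1,\ldots,X_n$ be a sample from $F$, with empirical distribution $F_n$. The standard bootstrap estimates a functional $\alpha(F)$ by $\alpha(F_n)$. The smoothed bootstrap of Efron (1979) replaces $F_n$ by a kernel estimate with bandwidth $h$.

For a linear functional $\int a\,dF$, Silverman & Young (1987) showed that a little smoothing helps if $a(X)$ is negatively correlated with a certain combination of its derivatives. By linear approximation they deduced that shrunk smoothing helps, at elliptical distributions, in estimating the standard error of the transformed correlation coefficient. Their criteria involve the unknown $F$. They left open how to decide from the sample whether to smooth, and by how much.

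Hall, DiCiccio & Romano (1989) pointed out that for functions of means the effect of smoothing is of second order. The choice of smoothing was pursued by Young (1990), De Angelis & Young (1992) and Wang (1995). The difficulty is that the covariance between an estimated bandwidth and $\alpha(F_n)$ affects the risk at the same order as smoothing itself. Consistent estimation of the best bandwidth therefore guarantees nothing. We know of no earlier result determining, for nonlinear functionals in a nonparametric model, when some rule can be relied on.

Section 2 gives a necessary and sufficient criterion, together with a correction whose size cannot be improved. The negative results cover arbitrary estimators, not only smoothed bootstraps. Section 3 treats the mean and least squares regression, where the correction is an ordinary kernel smoothing. Section 4 treats the correlation coefficient. All comparisons are asymptotic, and the gains amount to a bounded number of observations.

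### 1.2 Related work

The closest predecessor is the integral test of Ghosh & Sinha (1981) for second-order admissibility in one-parameter models. Parametric extensions include DasGupta & Ghosh (1983), Levit (1985) and Takagi (2012). Such tests descend from Karlin (1958) and Brown (1971). Along a single curve our test has the Ghosh–Sinha form. Here, however, the curve is unknown and depends on the whole of $F$, and the answer is governed by its behaviour far from $F$.

Least favourable families are due to Stein (1956), and were used in resampling by DiCiccio & Romano (1990). Our formula for the gain is a one-dimensional case of the optimal Hardy weight of Devyver, Fraas & Pinchover (2014). Lemma 2 uses the integration by parts familiar from the van Trees inequality (Gill & Levit, 1995).

Distribution-free results on shrinking the unbiased sample variance are given by Meeden, Ghosh & Vardeman (1985) and Yatracos (2005). The improvements of Section 3 instead inflate the bootstrap estimate, and cannot be obtained with a fixed multiplier.

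### 1.3 Definitions

Let $T$ be a continuous function with values in $\mathbb R^d$, having mean $\mu(F)$ and variance matrix $\Sigma(F)$. We consider
$$\alpha(F)=H\{\mu(F)\},$$
where $H$ is infinitely differentiable on an open set $O$. Put
$$a(x)=\nabla H(\mu)^{\rm T}\{T(x)-\mu\},\qquad \sigma^2(F)=\int a^2\,dF,\qquad B(F)=\tfrac12{\rm tr}\{\nabla^2H(\mu)\Sigma\}.$$
Let $\mathcal F$ be the class of compactly supported $F$ with $\mu(F)\in O$ and $\sigma^2(F)>0$.

The standard estimate is $\hat\alpha_0=H(\bar T)$, where $\bar T=\mu(F_n)$. Its leading bias is $B/n$. To make its moments finite, set $\hat\alpha_0=0$ on the exceptional samples for which $\bar T\notin O$ or $|H(\bar T)|>n$. For any sequence of estimators $\hat\alpha$, define
$$g_n(F)=n^2\{E_F(\hat\alpha_0-\alpha)^2-E_F(\hat\alpha-\alpha)^2\},\qquad g(F)=\liminf_{n\to\infty} g_n(F).$$
We call $g$ the *gain*.

Each $F\in\mathcal F$ lies in an exponential family $dF_\theta\propto\exp(\theta^{\rm T}T)\,dF$. Let $\Theta_F$ be the open set of $\theta$ for which $F_\theta\in\mathcal F$. Call $\hat\alpha$ *regular* if, for every $F\in\mathcal F$ and compact $C\subset\Theta_F$,
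$$\liminf_{n\to\infty}\ \inf_{\theta\in C}g_n(F_\theta)>-\infty .$$
This excludes only estimators that lose an unbounded multiple of $n^{-2}$ within a compact parametric family. Call $\hat\alpha$ *safe* if it is regular and $g\ge0$ throughout $\mathcal F$.

## 2. A GENERAL CRITERION

### 2.1 The attainable gain

Write $V(\theta)=\nabla H\{\mu(F_\theta)\}$. Let $\theta(t)$, for $t_-<t<t_+$, be the maximal solution in $\Theta_F$ of
$$\theta'(t)=V\{\theta(t)\},\qquad\theta(0)=0. \tag{2.1}$$
The distributions $F^t=F_{\theta(t)}$ form the *least favourable curve* through $F$. At each point its score is the current influence function, and $d\alpha(F^t)/dt=\sigma^2(F^t)$. A solution through a point where $\sigma^2=0$ leaves the distribution unchanged. By uniqueness, the curve cannot reach such a point in finite time.

Define
$$w(t)=\exp\int_0^tB(F^u)\,du,\qquad I_-(F)=\int_{t_-}^0\frac{dt}{w(t)},\qquad I_+(F)=\int_0^{t_+}\frac{dt}{w(t)},$$
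and, with $1/\infty=0$,
$$b(F)=\frac1{I_-}-\frac1{I_+},\qquad G(F)=\left(\frac1{I_-}+\frac1{I_+}\right)^2. \tag{2.2}$$
Our criterion is $G(F)>0$, and $b(F)/n$ is the correction to be made.

Call a family $\mathcal K\subset\mathcal F$ *bounded* if its supports lie in one compact set, its means lie in a compact subset of $O$, and $\sigma^2$ is bounded away from zero on it.

**THEOREM 1.** *There are statistics $\hat b_n$, constructed without knowledge of $F$, such that $\hat\alpha_0+\hat b_n/n$ is safe and, for every $F\in\mathcal F$,*
$$E_F\{\hat b_n-b(F)\}^2\to0,\qquad g_n(F)\to G(F).$$
*Moreover $\liminf_n\inf_{\mathcal K}(g_n-G)\ge0$ for every bounded family $\mathcal K$.*

*Proof.* The functional $b$ need not be continuous, so we first replace it by smooth functionals that do at least as well.

Let $U$ be the open set of pairs $(\mu,\Sigma)$ with $\mu\in O$ and $\nabla H(\mu)^{\rm T}\Sigma\nabla H(\mu)>0$. Exhaust $U$ by open sets $U_k$, each with compact closure contained in the next. Let $\omega_k$ be a smooth function with values in $[0,1]$, equal to 1 on $U_k$ and compactly supported in $U$. Let $\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$.

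Follow the slowed backward curve $\vartheta'(\tau)=-\omega_kV$, with $\vartheta(0)=0$, and set
$$I_{k-}(F)=\int_0^\infty\omega_k\,\exp\Big(\int_0^\tau\omega_kB\Big)\,\chi\Big\{\int_0^\tau(1-\omega_k)\Big\}\,d\tau. \tag{2.3}$$
All integrands are evaluated along $F_{\vartheta(\cdot)}$, and products with $\omega_k$ are zero off its support. Define $I_{k+}$ in the same way with $-H$ in place of $H$. When $(\mu,\Sigma)\in U_k$, these quantities have three properties.

(a) *$0<I_{k\pm}\le I_\pm$, and $I_{k\pm}\to I_\pm$ as $k\to\infty$.* The substitution $t=-\int_0^\tau\omega_k$ turns (2.3) into an integral of $\chi/w$ over part of $(t_-,0]$. On any given compact part of the curve containing $F$, we have $\omega_k=\chi=1$ for large $k$.

(b) *The integrand in (2.3) vanishes for $\tau\ge\tau_k$, where $\tau_k$ does not depend on $F$.* Along the slowed curve $\alpha$ decreases at rate $\omega_k\sigma^2$. On the support of $\omega_k$, $\alpha$ is bounded and $\sigma^2$ is bounded away from zero. Hence $\int_0^\infty\omega_k\le C_k$ for a constant $C_k$, and we can take $\tau_k=C_k+1$.

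(c) *Write $D$ for differentiation along $F^t$ at $t=0$. Then $DI_{k-}=1+BI_{k-}$ and $DI_{k+}=-1+BI_{k+}$.* Indeed $\omega_k=1$ near $F$, so for small $|t|$,
$$I_{k\mp}(F^t)=w(t)\Big\{I_{k\mp}(F)\pm\int_0^t\frac{du}{w(u)}\Big\}.$$

Put $\beta_k=1/I_{k-}-1/I_{k+}$. By (c), $D\beta_k=-I_{k-}^{-2}-I_{k+}^{-2}-B\beta_k$. Therefore
$$-(\beta_k^2+2B\beta_k+2D\beta_k)=(1/I_{k-}+1/I_{k+})^2=G_k, \tag{2.4}$$
say. By (a), $G_k\ge G$, $G_k\to G$ and $\beta_k\to b$.

Let $\hat\beta_k=\beta_k(F_n)$ if the sample is not exceptional, its pair $(\mu,\Sigma)$ lies in $U_k$, and $|\beta_k(F_n)|\le n$. Otherwise let $\hat\beta_k=0$. Let $\mathcal K_j$ consist of the $F\in\mathcal F$ with $|T|\le j$ almost surely and $(\mu,\Sigma)\in U_j$. The following lemma is proved in Section 2.4.

**LEMMA 1.** *Fix $j<k$. Uniformly on $\mathcal K_j$, we have $E(\hat\beta_k-\beta_k)^2\to0$, and the estimator $\hat\alpha_0+\hat\beta_k/n$ satisfies*
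$$g_n\to-(\beta_k^2+2B\beta_k+2D\beta_k). \tag{2.5}$$

Choose an increasing sequence $n_k$ such that both errors in Lemma 1 are at most $1/k$ on $\mathcal K_{k-1}$ whenever $n\ge n_k$. Take $\hat b_n=\hat\beta_k$ for $n_k\le n<n_{k+1}$. Every bounded family lies in some $\mathcal K_j$, and compact subsets of $\Theta_F$ give bounded families. All the assertions now follow from (2.4). ∎

Expression (2.5) shows the connexion with the criteria of Silverman & Young. For a linear functional $B=0$, and for a nonrandom bandwidth their covariance is proportional to $D\beta$. In general there is also a bias term, and $D\beta$ includes the effect of estimating the bandwidth.

The correction $b/n$ can be realized by kernel smoothing when smoothing moves $\alpha$ in the direction of $b$, as it does in Section 3. The sequence $n_k$ comes from a diagonal argument, and we do not give a practical choice for it.

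### 2.2 The converse

The next theorem shows that neither the set on which Theorem 1 gains nor the amount it gains can be enlarged without cost. Null sets refer to Lebesgue measure.

**THEOREM 2.** *Let $F\in\mathcal F$, and let $\hat\alpha$ be any regular estimator with $g(F_\theta)\ge0$ for all $\theta\in\Theta_F$.*

(i) *We have $g(F_\theta)=0$ for almost every $\theta$ at which $G(F_\theta)=0$.*

(ii) *If $G(F)=0$, then $\liminf_{\theta\to0}g(F_\theta)=0$.*

(iii) *If $g(F_\theta)\ge G(F_\theta)$ throughout $\Theta_F$, then equality holds almost everywhere.*

The proof rests on a bound for the average gain.

**LEMMA 2.** *For any estimator and any smooth $\psi$ with compact support in $\Theta_F$,*
$$\limsup_{n\to\infty}\int g_n(F_\theta)\psi^2\,d\theta\le\int(B\psi+2V^{\rm T}\nabla\psi)^2\,d\theta. \tag{2.6}$$

*Proof.* We may replace $H$ by a function that is smooth on $\mathbb R^d$ and agrees with $H$ near $\{\mu(F_\theta):\theta\in{\rm supp}\,\psi\}$, and take $\hat\alpha_0=H(\bar T)$ on all samples. By Hoeffding's inequality this changes the risk by an exponentially small amount.

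Normalize $\psi^2$ to be a prior density for $\theta$. The posterior mean minimizes the Bayes risk, so
$$\int g_n\psi^2\,d\theta\le E\big[\{nE(\hat\alpha_0-\alpha\mid X_1,\ldots,X_n)\}^2\big]. \tag{2.7}$$
Write $\mu=\mu(F_\theta)$. Then $\hat\alpha_0-\alpha=(\bar T-\mu)^{\rm T}J$, where
$$J=\int_0^1\nabla H\{\mu+u(\bar T-\mu)\}\,du.$$
The score for $\theta$ is $n(\bar T-\mu)$. Integration by parts in $\theta$ therefore gives
$$nE(\hat\alpha_0-\alpha\mid X_1,\ldots,X_n)=-E({\rm div}\,J+2J^{\rm T}\nabla\psi/\psi\mid X_1,\ldots,X_n).$$
By Jensen's inequality, (2.7) is at most
$$\int E_\theta(\psi\,{\rm div}\,J+2J^{\rm T}\nabla\psi)^2\,d\theta.$$
Since $\partial\mu/\partial\theta=\Sigma$,
$${\rm div}\,J=\int_0^1(1-u)\,{\rm tr}[\nabla^2H\{\mu+u(\bar T-\mu)\}\Sigma]\,du.$$
Thus $J\to V$ and ${\rm div}\,J\to B$ in probability. Both are uniformly bounded, and (2.6) follows. ∎

*Proof of Theorem 2.* We first introduce coordinates adapted to the curves. A level set $S=\{\theta\in\Theta_F:\alpha(F_\theta)=c\}$ is a smooth hypersurface. Because $\sigma^2>0$, each curve crosses it transversally and at most once. For $z\in S$, let $\theta(z,t)$ be the solution of (2.1) started at $z$, and let $w_z$ be its weight function.

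The map $(z,t)\mapsto\theta(z,t)$ is a diffeomorphism onto an open set. The sets obtained from rational $c$ cover $\Theta_F$. Since ${\rm div}\,V=2B$, Liouville's formula gives
$$d\theta=w_z(t)^2\,dt\,\nu(dz), \tag{2.8}$$
where $\nu$ has a smooth positive density on $S$.

In Lemma 2 take $\psi=\gamma(z)\varphi(t)w_z(t)^{-1/2}$. Here $\gamma$ and $\varphi$ are smooth, and the product of their compact supports lies in the domain of the coordinates. Then
$$B\psi+2V^{\rm T}\nabla\psi=2\gamma\varphi'w_z^{-1/2}.$$
Regularity and Fatou's lemma allow $g_n$ to be replaced by $g$. Since $\gamma$ is arbitrary, for $\nu$-almost every $z$,
$$\int g\,w_z\varphi^2\,dt\le4\int w_z\varphi'^2\,dt. \tag{2.9}$$
By using a countable dense set of $\varphi$ and approximating, we obtain a single null set outside which (2.9) holds for all Lipschitz $\varphi$ compactly supported in the interval of the curve.

Fix such a $z$, and let $I_\pm=I_\pm(F_z)$. Change variable to $s=\int_0^tdu/w_z(u)$, which ranges over $(-I_-,I_+)$. Then (2.9) becomes
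$$\int g\,w_z^2\varphi^2\,ds\le4\int(d\varphi/ds)^2\,ds. \tag{2.10}$$
At the point $s$ of the curve, the two integrals in (2.2) equal $w_z(I_-+s)$ and $w_z(I_+-s)$. In particular $G$ vanishes either everywhere or nowhere on the curve.

If it vanishes, $s$ ranges over the whole line. Take $\varphi=(1-|s|/A)_+$. The right side of (2.10) is $8/A$, and letting $A\to\infty$ gives $g=0$ almost everywhere on the curve. With (2.8), this proves (i).

If it does not vanish, put
$$u(s)=\{(I_-+s)^{-1}+(I_+-s)^{-1}\}^{-1/2}.$$
Then $Gw_z^2=u^{-4}$ and $4u''=-u^{-3}$, and $x=\int_0^su^{-2}$ ranges over the whole line. Take $\varphi=u\,(1-|x|/A)_+$ in (2.10) and integrate by parts. This gives
$$\int(g-G)\,w_z^2\varphi^2\,ds\le8/A.$$
Letting $A\to\infty$, and using (i) on the remaining curves, proves (iii).

For (ii), take $c=\alpha(F)$. Suppose that $g\ge\delta>0$ almost everywhere on the set where $z$ is near 0 and $|t|\le\epsilon$. Since $I_\pm(F)=\infty$, a trapezoidal function of $s$ gives a compactly supported $\varphi$, equal to 1 on $[-\epsilon,\epsilon]$, with
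$$4\int w_0\varphi'^2\,dt<\delta\int_{-\epsilon}^\epsilon w_0\,dt.$$
This strict inequality persists for all $z$ near 0, contradicting (2.9). ∎

### 2.3 Functions of at most three means

For a linear functional, $w=1$ and the curve is defined for all time, so $G=0$. An empirical version of the Silverman–Young criterion for such a functional therefore cannot be safe and gain on more than a null set. The conclusion extends to many nonlinear functionals, despite their bias.

**THEOREM 3.** *Suppose that $d\le3$ and $O=\mathbb R^d$. Then, for every $F\in\mathcal F$, $G(F_\theta)=0$ for almost every $\theta\in\Theta_F$. Hence every safe estimator has zero gain at almost every $\theta$.*

*Proof.* The field $V$ is bounded, so the curves exist for all time and have bounded speed. Let $S_0$ be a compact part of $S$. By (2.8) and comparison with the volume of a ball,
$$\int_{S_0}\int_0^\tau w_z^2\,dt\,\nu(dz)\le C\tau^3\qquad(\tau\ge1).$$
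By Fatou's lemma, for almost every $z$ there is a sequence $\tau\to\infty$ along which $\int_0^\tau w_z^2\,dt=O(\tau^3)$. Hölder's inequality gives
$$\int_{\tau/2}^\tau\frac{dt}{w_z}\ge(\tau/2)^{3/2}\Big(\int_0^\tau w_z^2\,dt\Big)^{-1/2}.$$
The right side is bounded away from zero along that sequence, so $I_+=\infty$. The same argument gives $I_-=\infty$. ∎

The number three is sharp. The total variance of a trivariate distribution is a polynomial in four means, and Theorem 4 shows that $G>0$ for it at every compactly supported bounded density.

### 2.4 Some technical details

*Proof of Lemma 1.* By (b), there is a closed ball $C_0$ containing the parts of the slowed curves used in (2.3), whatever the starting distribution. Put $L_F(\theta)=\int\exp(\theta^{\rm T}T)\,dF$, and let $\|\cdot\|$ be the norm of $C^4(C_0)$.

Each $I_{k\pm}(F)$ is obtained by solving, on $[0,\tau_k]$, a system of differential equations for $\vartheta$ and the three integrals in (2.3). The right side is a fixed smooth function of these variables and of $L_F$, $\nabla L_F$ and $\nabla^2L_F$ at $\vartheta$.

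On $\mathcal K_j$, $\|L_F\|$ is bounded and $L_F$ is bounded away from zero on $C_0$. The $I_{k\pm}$ are also bounded away from zero, because the time needed to leave $U_k$ from $U_j$ is bounded below. Taylor's theorem and Gronwall's inequality now give constants $\delta$ and $C$, uniform on $\mathcal K_j$, such that
$$|\beta_k(F')-\beta_k(F)-\ell_F(L_{F'}-L_F)|\le C\|L_{F'}-L_F\|^2 \tag{2.11}$$
whenever $\|L_{F'}-L_F\|\le\delta$. Here $\ell_F$ is the linear map obtained from the linearized system, and its norm is at most $C$.

Put $c(x)=\ell_F[\exp\{\theta^{\rm T}T(x)\}-L_F]$, which has mean zero. In norm,
$$L_{F^t}-L_F=t\int a\exp(\theta^{\rm T}T)\,dF+o(t).$$
Hence (2.11) shows that $D\beta_k=\int ac\,dF$.

Let $\epsilon_n=\|L_{F_n}-L_F\|$. The norm is dominated by a Hilbertian Sobolev norm of finite order. The moment inequality for sums of independent Hilbert space valued variables therefore gives $E\epsilon_n^8=O(n^{-4})$. In particular ${\rm pr}(\epsilon_n>\delta)=O(n^{-4})$.

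Define remainders by
$$\hat\beta_k=\beta_k+n^{-1}\sum c(X_i)+R_n,\qquad\hat\alpha_0-\alpha=n^{-1}\sum a(X_i)+R_n'.$$
If $\delta$ is small and $n$ is large, no truncation occurs when $\epsilon_n\le\delta$. On that event we use (2.11) and a Taylor expansion of $H$. On its complement both remainders are $O(n+\epsilon_n)$. It follows that, uniformly on $\mathcal K_j$,
$$ER_n^2=O(n^{-2}),\qquad ER_n'^2=O(n^{-2}),\qquad nER_n'\to B.$$
The first assertion is now immediate. By the Cauchy–Schwarz inequality,
$$g_n=-E\hat\beta_k^2-2nE\{\hat\beta_k(\hat\alpha_0-\alpha)\}\to-\beta_k^2-2B\beta_k-2\int ac\,dF,$$
which is (2.5). ∎

We shall also need the effect of passing from a variance to a standard error. If $\alpha>0$, then $\alpha^{1/2}$ has the same curve as $\alpha$, with time element $2\alpha^{1/2}dt$. Its bias coefficient is $\frac12\alpha^{-1/2}B-\frac18\alpha^{-3/2}\sigma^2$. Since $d\alpha/dt=\sigma^2$, its weight function is $w(t)\{\alpha(F)/\alpha(F^t)\}^{1/4}$. Its integrals $I_\mp$ are therefore
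$$2\alpha(F)^{-1/4}\int\alpha(F^t)^{3/4}\,\frac{dt}{w(t)}, \tag{2.12}$$
taken over $(t_-,0)$ and $(0,t_+)$ respectively.

## 3. THE SAMPLE MEAN AND LEAST SQUARES

Let $X=(Z,Y)$, where $Z$ is a $p$-vector of regressors with first component 1 and $Y$ is an $r$-vector of responses. Suppose that $M=EZZ^{\rm T}$ is nonsingular. Let $e=Y-\Gamma^{\rm T}Z$ be the population least squares residual, and put $v(F)=E|e|^2$. This is a smooth function of the mean of $T=XX^{\rm T}$, on the set $O$ where $M$ is positive definite and $v>0$.

When $p=1$, $v/n$ is exactly the mean square error of the sample mean. When $r=1$, the residual bootstrap estimates the variance matrix of the regression coefficients by $v(F_n)(\sum Z_iZ_i^{\rm T})^{-1}$. Smoothing the responses or residuals with bandwidth $h$, using a symmetric kernel with unit variance matrix, replaces $v(F_n)$ by $v(F_n)+rh^2$.

A bandwidth with $rh^2=c\,v(F_n)/n$ is not safe for any constant $c>0$. If $e$ is independent of $Z$, the expansion (2.5) gives its gain as
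$$(2pc-c^2)v^2-2c\,{\rm var}\,|e|^2,$$
which is negative when the kurtosis is large. This includes the usual correction for degrees of freedom, for which $c=p$.

Let $\mathcal D$ be the class of distributions with finite moments of all orders, nonsingular $M$, and a conditional density of $Y$ given $Z$ bounded by some constant $K$. The constant need not be known. We do not assume compact support, linearity of the regression or constant variance. Put $t_0=\pi K^{2/r}$.

**THEOREM 4.**

(i) *Let $\alpha=v$ and $pr\ge3$. There is a data-based bandwidth for which the smoothed bootstrap satisfies, at every $F\in\mathcal D$,*
$$g_n(F)\to I_-(F)^{-2}\ge\Big(\frac{pr-2}{pr\,t_0}\Big)^2>0.$$

(ii) *Let $\alpha=v^{1/2}$, with $p$ and $r$ arbitrary. There is a data-based bandwidth for which, at every $F\in\mathcal D$,*
$$g_n(F)\to I_-(F)^{-2}\ge\frac{(v/t_0)^{1/2}}{256}>0.$$

*In both cases the estimator is safe and has gain $G$ on $\mathcal F$, so it cannot be improved in the sense of Theorem 2(iii). Also $\liminf_n\inf(g_n-I_-^{-2})\ge0$ over any part of $\mathcal D$ on which $K$, $M^{-1}$ and each moment are bounded.*

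(iii) *Let $\alpha=v$ and $pr\le2$. Then $G(F)=0$ at every $F\in\mathcal F$ for which $e$ is independent of $Z$ and has a density that is symmetric about the origin and bounded away from zero near it.*

*Proof.* Consider first the curve for $v$. The influence function is $|e|^2-v$. Expanding the residual sum of squares gives
$$B=-E(|e|^2Z^{\rm T}M^{-1}Z).$$
Write $\Gamma_t$ for the coefficient matrix under $F^t$. Then $dF^t\propto W_t\,dF$, where
$$W_t=\exp\int_0^t|Y-\Gamma_u^{\rm T}Z|^2\,du.$$
Put $N_t=E_F(ZZ^{\rm T}W_t)$. Differentiation gives
$$(\log\det N_t)'={\rm tr}(N_t^{-1}N_t')=-B(F^t).$$
Hence the weight has the exact form
$$1/w(t)=\det N_t/\det N_0. \tag{3.1}$$

*The forward integral.* Let $F\in\mathcal F$ and $t\ge0$. Then $N_t\ge N_0$, while $E_FW_t=\exp\int_0^tv(F^u)\,du$ grows at most exponentially. Thus $M^{-1}$ and $\Gamma_t$ are bounded on bounded time intervals, and $t_+=\infty$. Since $w\le1$ and $v$ increases, $I_+=\infty$ for $v$, and also for $v^{1/2}$ by (2.12). So $b=1/I_-$ and $G=I_-^{-2}$ on $\mathcal F$.

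*The backward integral.* Put $y(\tau)=1/w(-\tau)$ for $\tau\ge0$, taking integrands to be zero beyond the end of the curve. Let $\bar\Gamma$ be the average of $\Gamma_u$ over $[-\tau,0]$. By convexity,
$$W_{-\tau}\le\exp(-\tau|Y-\bar\Gamma^{\rm T}Z|^2).$$
Consequently $E(W_{-\tau}\mid Z)\le(t_0/\tau)^{r/2}$, and (3.1) gives
$$y(\tau)\le\min\{1,(t_0/\tau)^{pr/2}\}. \tag{3.2}$$
If $pr\ge3$, integration gives $I_-\le t_0pr/(pr-2)$, which is the bound in (i).

Because $Z$ contains an intercept, the Cauchy–Schwarz inequality gives $Z^{\rm T}M^{-1}Z\ge1$. Hence $vy\le-y'$, where $v$ is evaluated at $F^{-\tau}$. By Hölder's inequality,
$$\int_{\tau_1}^{\tau_2}v^{3/4}y\le\Big(\int_{\tau_1}^{\tau_2}vy\Big)^{3/4}\Big(\int_{\tau_1}^{\tau_2}y\Big)^{1/4}\le y(\tau_1)(\tau_2-\tau_1)^{1/4}.$$
Apply this to $[0,t_0]$ and to the intervals $[2^jt_0,2^{j+1}t_0]$ for $j\ge0$. By (3.2),
$$\int_0^\infty v^{3/4}y\le t_0^{1/4}\Big(1+\sum_{j\ge0}2^{-j/4}\Big)<8t_0^{1/4}.$$
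By (2.12), the integral $I_-$ for $v^{1/2}$ is at most $16\{t_0/v(F)\}^{1/4}$. This is the bound in (ii).

*The bandwidth.* Use the construction of Theorem 1 with $\beta_k=1/I_{k-}$, for which (2.4) holds with $G_k=I_{k-}^{-2}$. We check that it applies without compact support.

Backward curves stay in the convex cone of negative semidefinite matrices $\theta$, on which $\exp(\theta^{\rm T}T)\le1$. They are therefore defined for $F\in\mathcal D$. In Section 2.4, replace $C_0$ by its intersection with this cone, and take $D$ to be the left derivative. Derivatives of $\exp(\theta^{\rm T}T)$ are now bounded by powers of $|T|$. The proof thus applies with the condition $|T|\le j$ replaced by $E|T|^N\le j$, for a sufficiently large fixed $N$.

A bound on $K$, $M^{-1}$ and the moments keeps $v$ and ${\rm var}\,|e|^2$ away from zero, since $e$ has density at most $K$. Each such part of $\mathcal D$ therefore lies in some $\mathcal K_j$.

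Finally $\hat b_n\ge0$, so we can choose $h$ to satisfy
$$v(F_n)+rh^2=v(F_n)+\hat b_n/n$$
in case (i), and
$$\{v(F_n)+rh^2\}^{1/2}=v(F_n)^{1/2}+\hat b_n/n$$
in case (ii). Exceptional samples have $h=0$ and do not contribute to $g_n$. This proves (i), (ii) and the accompanying assertions.

*Low dimensions.* Under the assumptions of (iii), tilting by $\exp(-\tau|e|^2)$ preserves independence and symmetry, so $\Gamma_t$ is constant. By (3.1),
$$y(\tau)=\{E\exp(-\tau|e|^2)\}^p\ge c\,\tau^{-pr/2}\qquad(\tau\ge1).$$
Hence $I_-=\infty$ when $pr\le2$. ∎

As an illustration, let $e$ be normal with variance matrix $(v/r)I$ and independent of $Z$. Then $y(\tau)=(1+2v\tau/r)^{-pr/2}$, and the correction in (i) has $b=(p-2/r)v$. To order $n^{-1}$, the estimate is the residual sum of squares divided by $n-p+2/r$. This is the best divisor when the errors are known to be normal. Thus the rule matches that divisor to second order in the normal model, where it saves $(pr-2)^2/(2r)$ observations, and still gains at every other member of $\mathcal D$.

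## 4. THE TRANSFORMED SAMPLE CORRELATION COEFFICIENT

Let $k(F)/n$ be the large-sample variance of the inverse hyperbolic tangent of the sample correlation coefficient, and let $\alpha=k^{1/2}$. This is the functional analysed by Silverman & Young (1987, §3.2). Here $T$ consists of the monomials of degrees one to four, and $O$ is the set where the variance matrix is positive definite and $k>0$.

**THEOREM 5.** *Let $F$ be an elliptical distribution whose density is bounded away from zero and infinity on an ellipse and vanishes outside it. Then $G(F)=0$. Consequently, any regular estimator whose gain $g(F_\theta)$ is at least some positive constant near $\theta=0$ has negative gain at some other $F_\theta$.*

*Proof.* The last assertion follows from the first by Theorem 2(ii). We compute the curve and bias coefficient for $k$, and then apply (2.12). Throughout, $c$ and $C$ denote positive constants.

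*Coordinates.* Let $\rho$ be the correlation of $F$. Centre and scale the two variables, apply the inverse symmetric square root of the correlation matrix, and rescale. This gives fixed coordinates $(u_1,u_2)$ in which $F$ is radially symmetric on the disc $u_1^2+u_2^2\le2$.

For any distribution, with $u$ centred at its mean, put
$$P=\tfrac12(u_1^2+u_2^2),\qquad Q=\tfrac12(u_1^2-u_2^2),\qquad R=u_1u_2,$$
so that $P^2=Q^2+R^2$. Write
$$s=EP,\quad q=ER^2,\quad\xi=q/s,\quad\zeta=EQ^2/s,\quad\kappa=E(PR^2)/s,$$
and let $\epsilon_1=EQ/s$ and $\epsilon_2=ER/s$.

The correlation of the original variables is
$$(\rho+\epsilon_2)\{(1+\rho\epsilon_2)^2-(1-\rho^2)\epsilon_1^2\}^{-1/2}.$$
Its inverse hyperbolic tangent is therefore
$$z=\tanh^{-1}\rho+\epsilon_2+\tfrac13\epsilon_2^3+\tfrac12\{\rho+(1-\rho^2)\epsilon_2\}\epsilon_1^2+O(|\epsilon|^4).$$
With $z_i=\partial z/\partial\epsilon_i$, the delta method gives
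$$s^2k=E\{z_1(Q-\epsilon_1P)+z_2(R-\epsilon_2P)\}^2.$$

*The bias coefficient.* Call a distribution symmetric if it is invariant under sign changes and interchange of $u_1$ and $u_2$. At such a distribution $\epsilon_1$, $\epsilon_2$, $E(PQ)$, $E(PR)$, $E(QR)$ and all odd moments vanish. To second order about it,
$$s^2k=\{1+2\epsilon_2^2+(1-\rho^2)\epsilon_1^2\}q-2\epsilon_2E(PR)+\epsilon_2^2EP^2+2\rho\epsilon_1E(QR)+\rho^2\epsilon_1^2EQ^2. \tag{4.1}$$

For the sample versions of these quantities, the leading biases and covariances, multiplied by $n$, are as follows.

- The biases of $s$ and $q$ are $-s$ and $2s^2-4q$.
- The variance of $s$ is $EP^2-s^2$, and its covariance with $q$ is $s(\kappa-q)$.
- The variances of $\epsilon_1$ and $\epsilon_2$ are $\zeta/s$ and $\xi/s$.
- The covariance of $\epsilon_2$ with $E(PR)$ is $\kappa$, and that of $\epsilon_1$ with $E(QR)$ is zero.

Substitution in (4.1) gives the bias coefficient of $k$ at a symmetric distribution:
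$$s^2B=2s^2-3q+6\xi^2+4\xi\zeta-4\kappa+\{(1-\rho^2)\xi+\rho^2\zeta\}\zeta. \tag{4.2}$$

*The curve.* By (4.1), at a symmetric distribution $k=q/s^2$, and the influence function is $(R^2-2\xi P)/s^2$ plus a constant. The curve therefore remains symmetric. In the time scale $d\lambda=dt/s^2$, its density relative to $F$ is proportional to
$$\exp(\lambda R^2-\eta P),\qquad d\eta/d\lambda=2\xi,\qquad\eta(0)=0.$$
Since $R^2\le P^2\le P\le1$, we have $0<\xi\le1$, and the solution exists for all real $\lambda$. By (2.12), we must show that
$$\int k^{3/4}s^2\exp\Big(-\int_0^\lambda s^2B\Big)\,d\lambda \tag{4.3}$$
diverges at both ends.

Write $Q=P\cos2\phi$ and $R=P\sin2\phi$. Under $F$, the angle $\phi$ is uniform and independent of $P$, and the density of $P$ is bounded away from zero and infinity on $[0,1]$. We use two elementary estimates for $x\ge0$. The average of $\exp(-x\sin^22\phi)$ is of exact order $(1+x)^{-1/2}$. The mean of $\sin^22\phi$ under this weight is of exact order $(1+x)^{-1}$. Both also hold with the cosine in place of the sine.

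*The backward end.* Let $\lambda=-l\to-\infty$. Then $E(R^2\mid P)$ is of exact order $P^2/(1+lP^2)$, so
$$cs^2/l\le q\le C/l.$$
Also $\eta\le0$, so $s$ is at least the mean of $P$ obtained with $\eta=0$. In that case the density of $P$ is comparable to a multiple of $(1+lP^2)^{-1/2}$. Hence $s\ge c/\log l$.

It follows that $\kappa\le\xi\le C(\log l)/l$. By (4.2), $s^2B\ge s^2\ge c/\log^2l$ for large $l$. The exponential in (4.3) is thus at least $c\exp(cl/\log^2l)$, while $k\ge c/l$. The integral diverges.

*The forward end.* Let $\lambda\to\infty$. Now
$$E(Q^2\mid P)\le CP^2/(1+\lambda P^2)\le CP\lambda^{-1/2},$$
so $\zeta\to0$. Since $\eta\le2\lambda$, the law of $P$ has increasing likelihood ratio with respect to its law under $F$ tilted by $\exp(-2\lambda P)$. Hence $s\ge c/\lambda$.

We next show that $x=\eta/\lambda$ tends to 1. The density relative to $F$ is proportional to $\exp(-\lambda\Phi)$, where
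$$\Phi=(P-R^2)+\{(1-x)_+-(1-x)P\}.$$
Both terms are nonnegative and $\min\Phi=0$. These functions are equicontinuous for $0\le x\le2$. Thus, for each $\epsilon>0$, ${\rm pr}(\Phi>\epsilon)$ is exponentially small in $\lambda$, uniformly in $x$. In particular $s-q\to0$.

Fix $\delta>0$. When $x\le1-\delta$, this concentration gives $s\to1$, and hence $\xi\to1$. When $x\ge1+\delta$, it makes ${\rm pr}(P>\epsilon)$ exponentially small. Together with $s\ge c/\lambda$, this gives $\xi\le EP^2/s\to0$. Both limits are uniform in $x$. Since $\lambda\,dx/d\lambda=2\xi-x$, it follows that $x\to1$. Equivalently,
$$\lambda^{-1}\int_0^\lambda\xi\to\tfrac12. \tag{4.4}$$

The functional $k$ increases along the curve, and $\xi(1-\xi)=k(s-q)$. If $k$ were bounded, the continuous function $\xi$ would tend to 0 or to 1, contradicting (4.4). Hence $k\to\infty$ and $s=\xi/k\to0$.

Finally, differentiation along the curve gives
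$$d\log s/d\lambda=\kappa-2\xi(\xi+\zeta)+q.$$
Eliminating $\kappa$ from (4.2), we obtain
$$s^2B\le-4\,d\log s/d\lambda+3s+\zeta^2-2\xi^2.$$
By (4.4) and the Cauchy–Schwarz inequality, $\int_0^\lambda2\xi^2\ge\frac12\lambda+o(\lambda)$. The exponential in (4.3) is therefore at least $cs^4\exp\{\frac12\lambda+o(\lambda)\}$. Since $s\ge c/\lambda$ and $k$ increases, the integral diverges at this end too. ∎

Theorem 5 applies to the bivariate normal distribution truncated at any density contour, however remote. It does not contradict the benefit of smoothing that Silverman & Young found at elliptical distributions. It shows that a rule which secures that benefit throughout a neighbourhood must pay for it at another distribution, with the same support and a density differing by the exponential of a quartic polynomial. For the standard error of a mean, Theorem 4 shows that no such payment is needed.
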